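# A Constant-Factor Approximation for Vertex Capacitated In-Tree Packing in Metric Networks with Balanced Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how well the lifetime of a data-aggregating sensor network can be approximated when no battery may be overdrawn, even if one message can empty a battery. Let the vertices lie in a metric space, let the tail consumption be a nondecreasing function of the distance that grows by a factor of at most γ when the distance is multiplied by five, and let the capacities of nearby vertices differ by a factor of at most β. Without head consumptions, we find a feasible packing of at least ⌊OPT/(6βγ)⌋ in-trees in polynomial time. This gives a constant ratio for identical sensors with a fixed path-loss exponent. Up to a further constant factor, the bound extends to the first-order radio model in fixed dimension, including the cost of reception, if the root has unlimited capacity. A ratio O(β^{1−ε}) is impossible unless P = NP. We also prove that the exact problem is strongly NP-hard on a line, and with equal capacities in a general metric space.

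## 1 Introduction

We study the *vertex capacitated arborescence packing problem* of Imahori, Miyamoto, Hashimoto, Sasaki and Yagiura [9]. In each round, the sensors of a network send their aggregated data to a base station along an in-tree, and they pay for sending and receiving from their batteries. The goal is to complete as many rounds as possible.

Let $G=(V,E)$ be a complete digraph with root $r$. An *arborescence* is a spanning in-tree rooted at $r$. An edge $e$ consumes $t(e)\ge0$ at its tail and $h(e)\ge0$ at its head. A multiset of arborescences is a *feasible packing* if the total consumption at each vertex $v$ is at most its capacity $b(v)>0$. We write OPT for the maximum size of a feasible packing, and we call each occurrence of an edge in a packing a *message*.

An instance is *metric dependent* if $t(v,w)=\tau(\ell(v,w))$, where $\tau$ is nondecreasing and $\ell$ is a metric on $V$. Distinct vertices may be at distance zero. Let
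$$\nu(v):=\min_{w\ne v}\ell(v,w)$$
be the distance from $v$ to its nearest neighbor. We describe an instance by two parameters $\gamma,\beta\ge1$ such that
$$\tau(5x)\le\gamma\,\tau(x)\quad\text{for all }x\ge0,$$
$$b(v)\le\beta\, b(w)\quad\text{for all }v,w\ne r\text{ with }\ell(v,w)\le2\nu(v)+2\nu(w).$$
Equal capacities give $\beta=1$. The second condition is local, so capacities may vary much more across the whole network. In the first-order radio model [7], $\tau(x)=a_0+a_1x^\alpha$ and $h\equiv a_0$, so we may take $\gamma=5^\alpha$.

Our aim is to determine when a constant fraction of the optimal lifetime can be achieved without exceeding any capacity. For metric dependent instances we prove the following.

- Algorithms
  - without head consumptions, in any metric space: at least $\lfloor \mathrm{OPT}/(6\beta\gamma)\rfloor$ arborescences, and ratio $12\beta\gamma$ (Theorem 1)
  - in a normed space $\mathbb R^d$, if the root has unlimited capacity and receiving costs a vertex no more than its cheapest transmission: at least $\lfloor \mathrm{OPT}/(6(5^d+2)\beta\gamma)\rfloor$ arborescences (Theorem 2)
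- Hardness, without head consumptions
  - with $\tau(x)=x$, in general metric spaces: no ratio $O(\beta^{1-\varepsilon})$ unless P = NP (Theorem 3)
  - with $\tau(x)=x^\alpha$ for any fixed positive integer $\alpha$, on a line: strongly NP-hard (Theorem 4)
  - with $\tau(x)=x^2$ and equal capacities, in general metric spaces: strongly NP-hard (Theorem 5)

The model goes back to Kalpakis, Dasgupta and Namjoshi [10], who rounded a linear relaxation. Tanaka et al. [15] developed heuristics based on column generation. Without head consumptions, rounding in the manner of Shmoys and Tardos [14] overdraws each vertex by at most one message. That error is easily absorbed when messages are small compared with capacities. It does not shrink when we ask for fewer arborescences, however, and one message may use the entire capacity of its sender. Our algorithms make no assumption on the size of messages.

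For arbitrary digraphs and capacities without head consumptions, a logarithmic ratio [4] and then a constant ratio [12] have been announced, under the name *multiple topology convergecast*. In that generality, neither is compatible with Theorem 3 unless P = NP, and we do not use them.

Imahori et al. [9] proved weak NP-hardness on a line and asked whether the metric dependent problem without head consumptions is strongly NP-hard. Theorem 4 gives a positive answer. A later version of their work [8] also treats distance-dependent instances, and we claim no priority over it for exact hardness. Our main result is Theorem 1.

Section 2 treats the problem without head consumptions, Section 3 adds head consumptions, and Section 4 contains the hardness results.

Throughout, $t,h,b,\beta,\gamma$ are rational, and distances can be compared with each other and with their doubles in polynomial time. A packing is output as a list of arborescences with multiplicities. We assume that no arborescence has zero tail consumption, so OPT is at most $\sum_{v\ne r}b(v)$ divided by the smallest positive value of $t$.

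## 2 Packing Arborescences without Head Consumptions

The algorithm divides the vertices into cells of size at least two. A vertex that sends an expensive message does almost nothing else, and the other vertices of its cell take over its remaining work. Such a vertex may have very little capacity left, so its cell must be close to it on the scale of its own nearest-neighbor distance.

**Lemma 1** *In polynomial time, $V\setminus\{r\}$ can be partitioned into a possibly empty set $Q_0$ and sets called* cells, *with the following properties.*

1. *Every $v\in Q_0$ satisfies $\ell(v,r)\le2\nu(v)$.*
2. *Every cell $Q$ contains two distinguished vertices, its* cores, *and every $v\in Q$ is within distance $2\nu(v)$ of both.*

**Proof:** Say that the root *serves* $v$ if $\ell(v,r)\le2\nu(v)$. Say that a pair of vertices serves $v$ if both are within distance $2\nu(v)$ of $v$.

Scan the non-root vertices in nondecreasing order of $\nu$. If the current vertex $v$ is served neither by the root nor by an existing pair, choose a nearest neighbor $z$ of $v$ and create the pair $\{v,z\}$.

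Here $z\neq r$, since otherwise the root would serve $v$. The two vertices of any earlier pair are at distance at most $\nu(v)$ from each other. Such a pair would serve $v$ if it contained $v$ or $z$. Hence the pairs are disjoint.

Moreover, $\nu(z)\ge\nu(v)/2$. Otherwise $z$ was scanned before $v$, and whatever served $z$ lies within distance $\nu(v)+2\nu(z)<2\nu(v)$ of $v$. Thus the new pair serves both $v$ and $z$.

At the end, let each pair be the cores of a cell. Put every remaining vertex into the cell of a pair that serves it, or into $Q_0$ if only the root serves it. □

Any two vertices $u,v$ of a cell therefore satisfy
$$\ell(u,v)\le2\nu(u)+2\nu(v).\tag{1}$$
In particular, their capacities differ by a factor of at most $\beta$.

Let $H$ be a loopless directed multigraph with a root that has no outgoing edge. For a node set $S$, let $\delta^+(S)$ be the set of edges leaving $S$. For a positive integer $q$, call a vector $x\ge0$ on the edges *$q$-connected* if

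- $x(\delta^+(u))=q$ for every non-root node $u$, and
- $x(\delta^+(S))\ge q$ for every nonempty set $S$ of non-root nodes.

We use two known results.

**(A)** If nonnegative integer edge capacities give every such set $S$ outgoing capacity at least $q$, then $q$ arborescences can be packed within those capacities [3]. Such a packing, with polynomially many distinct arborescences, can be found in polynomial time [5].

**(B)** The intersection of two integral polymatroids is an integral polytope [2]. An integral point with maximum coordinate sum can be found in polynomial time [13].

The next lemma is a standard consequence of (B).

**Lemma 2** *Let $x$ be $q$-connected, and let $\mathcal L$ be a laminar family of edge sets, each contained in $\delta^+(u)$ for some node $u$. In polynomial time we can find an integral $q$-connected vector $y$ such that $y(F)\le\lceil x(F)\rceil$ for all $F\in\mathcal L$.*

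**Proof:** Let $H[S]$ be the set of edges with both ends in $S$. The inequalities
$$y(H[S])\le q(|S|-1)\qquad(S\neq\emptyset)$$
define an integral polymatroid, namely $q$ times the forest polytope. The inequalities $y(F)\le\lceil x(F)\rceil$, where $F$ ranges over $\mathcal L$ and the sets $\delta^+(u)$, define another, because this family is laminar.

The vector $x$ belongs to both. Indeed, $x(H[S])=q|S|-x(\delta^+(S))$ if $S$ avoids the root, and the out-degrees give the required bound if $S$ contains the root.

By (B), some integral $y$ in the intersection has coordinate sum at least that of $x$. This forces $y(\delta^+(u))=q$ for every non-root node $u$. For a nonempty set $S$ avoiding the root, we obtain $y(\delta^+(S))=q|S|-y(H[S])\ge q$. □

**Theorem 1** *For metric dependent instances without head consumptions, a feasible packing of size at least $\lfloor \mathrm{OPT}/(6\beta\gamma)\rfloor$ can be found in polynomial time. The problem has a $12\beta\gamma$-approximation algorithm.*

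**Proof:** Fix the partition of Lemma 1.

*Step 1: the relaxation.* For a positive integer $k$, call an edge $e=(v,w)$ *admissible* if
$$t(e)+(k-1)\tau(\nu(v))\le b(v).\tag{2}$$
Form a multigraph $H_k$ from the admissible edges by contracting each cell to a node and contracting $Q_0\cup\{r\}$ to the root. Delete loops and edges leaving the root. Each remaining edge keeps its original ends and its consumption.

Call $k$ *acceptable* if
$$k\,\tau(\nu(v))\le b(v)\qquad(v\ne r),\tag{3}$$
and if $H_k$ has a $k$-connected vector $x$ such that
$$\sum_{e\text{ with original tail }v}t(e)x(e)\le b(v)\qquad(v\ne r).\tag{4}$$
This is a linear program whose constraints can be separated by minimum cut computations. Hence we can test acceptability, and find $x$, in polynomial time.

Every $k\le\mathrm{OPT}$ is acceptable. To see this, take a feasible packing of size $k$. Each non-root vertex $v$ sends $k$ messages, each costing at least $\tau(\nu(v))$. Thus (3) holds, and every edge used is admissible. After contraction, each arborescence contains an arborescence of $H_k$. The sum of the incidence vectors of these $k$ arborescences is a suitable $x$.

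If $1$ is not acceptable, then $\mathrm{OPT}=0$. Otherwise, binary search gives an acceptable $k\ge\mathrm{OPT}$. Fix a corresponding vector $x$, and put
$$q:=\left\lfloor\frac{k}{6\beta\gamma}\right\rfloor,\qquad\lambda:=\frac qk.$$
We may assume that $q\ge1$. The vector $\lambda x$ is $q$-connected.

*Step 2: rounding.* For a cell $Q$, let $B_Q$ be the largest capacity in $Q$. Call an edge of $H_k$ leaving $Q$ *heavy* if $t(e)>3\lambda B_Q$, and *light* otherwise. By (4), the heavy edges with any one original tail have total value at most $1/3$ in $\lambda x$.

Let $\mathcal L$ contain the following sets for each cell $Q$:

- for each $v\in Q$, the heavy edges with original tail $v$;
- the heavy edges whose original tail is a core of $Q$;
- all heavy edges leaving $Q$;
- every prefix of the list $e_1,\dots,e_m$ of light edges leaving $Q$, sorted by nonincreasing consumption.

This family is laminar. Apply Lemma 2 to $\lambda x$, and regard the resulting vector $y$ as a multiset of edges.

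Call a vertex of a cell *busy* if it is the original tail of a heavy edge of $y$, and *free* otherwise. The first three kinds of sets give the following facts.

- Each busy vertex has exactly one heavy edge, with multiplicity one.
- At least one core of each cell is free.
- A cell $Q$ has at most $\lceil|Q|/3\rceil\le|Q|/2$ busy vertices. Here we use $|Q|\ge2$.

The prefixes control the total consumption of the light edges, as in [14]. Write $F_j=\{e_1,\dots,e_j\}$ and $t(e_{m+1})=0$. Since $y(F_j)\le\lambda x(F_j)+1$, we have
$$\begin{aligned}\sum_jt(e_j)y(e_j)&=\sum_j\bigl(t(e_j)-t(e_{j+1})\bigr)y(F_j)\\&\le\lambda\sum_jt(e_j)x(e_j)+t(e_1)\\&\le\lambda|Q|B_Q+3\lambda B_Q.\end{aligned}\tag{5}$$

*Step 3: choosing senders.* The *sender* of a heavy edge is its original tail.

Let $Q$ have $p\ge|Q|/2$ free vertices. List the copies in $y$ of the light edges leaving $Q$ in nonincreasing order of consumption. Deal them cyclically to the free vertices, which become their senders. The number of copies of each edge dealt to each vertex can be computed in polynomial time.

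Let $L(u)$ be the sum of the original consumptions of the copies dealt to $u$. The $(j+1)$st copy dealt to $u$ costs no more than the $j$th copy dealt to any free vertex $u'$. Therefore $L(u)\le L(u')+3\lambda B_Q$. Summing over the other $p-1$ free vertices and using (5), we get
$$L(u)\le\frac{\lambda|Q|B_Q+3\lambda B_Q+(p-1)\,3\lambda B_Q}{p}\le5\lambda B_Q.\tag{6}$$

*Step 4: constructing the arborescences.* Treat copies with different senders as different parallel edges. By (A), the multiset $y$ contains $q$ arborescences of $H_k$. In each cell, fix a free core and call it the *hub*.

We expand each of the $q$ arborescences as follows. Every vertex of $Q_0$ sends to $r$. Suppose that a cell $Q$ is left by an edge with original head $w$ and sender $s$. Then

- $s$ sends to $w$;
- the hub sends to $s$, unless it is $s$;
- every other vertex of $Q$ sends to the hub.

Every vertex of a cell reaches the edge that leaves the cell, and these edges form an arborescence of $H_k$. Hence the result is an arborescence of $G$.

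*Step 5: feasibility.* Note that $q\gamma\le k$ and $\tau(2x)\le\gamma\tau(x)$.

A vertex $v\in Q_0$ consumes at most $q\gamma\tau(\nu(v))$, which is at most $b(v)$ by (3).

A busy vertex $v$ sends at most one message along its heavy edge $e$. All its other messages go to the hub. As $(q-1)\gamma\le k-1$, its consumption is at most
$$t(e)+(q-1)\gamma\,\tau(\nu(v))\le t(e)+(k-1)\tau(\nu(v))\le b(v),$$
by (2).

Finally, let $u$ be a free vertex of a cell $Q$. By (3), every $v\in Q$ has $\tau(\nu(v))\le B_Q/k$. A message between the hub and a vertex $v\in Q$, in either direction, has length at most $2\nu(v)$. It therefore costs at most $\gamma B_Q/k$.

Suppose instead that $u$ is the sender of a light edge $e=(v,w)$. By (1) and $\nu(v)\le\ell(v,w)$,
$$\ell(u,w)\le2\nu(u)+2\nu(v)+\ell(v,w)\le5\max\{\nu(u),\ell(v,w)\}.$$
This message costs at most $\gamma(B_Q/k+t(e))$. Adding the $q$ messages of $u$ and using (6), we find that $u$ consumes at most
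$$\gamma\bigl(\lambda B_Q+L(u)\bigr)\le6\gamma\lambda B_Q\le B_Q/\beta\le b(u).$$
Thus the packing is feasible, and its size is $q\ge\lfloor\mathrm{OPT}/(6\beta\gamma)\rfloor$.

If $\mathrm{OPT}\ge1$, we can also find one feasible arborescence, by searching among the edges $(v,w)$ with $t(v,w)\le b(v)$ [9, Lemma 1]. Since $\max\{1,\lfloor z\rfloor\}\ge z/2$ for all $z\ge0$, the better of the two packings has size at least $\mathrm{OPT}/(12\beta\gamma)$. □

## 3 Packing Arborescences with Head Consumptions

In this section, the vertices lie in $\mathbb R^d$ and $\ell$ is induced by a norm. We first bound the number of messages received in one round. The proof uses the familiar cone argument for geometric spanning trees (cf. [11]).

**Lemma 3** *Any arborescence can be transformed in polynomial time into one in which every vertex has at most $5^d+1$ children and no vertex has a longer outgoing edge than before.*

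**Proof:** Take a maximal set of unit vectors with pairwise distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so the set has at most $5^d$ members. Hence the unit sphere can be partitioned into at most $5^d$ classes of diameter at most one.

Let $p,p'$ be nonzero vectors whose directions lie in the same class, with $\|p'\|\le\|p\|$. Then
$$\|p-p'\|\le(\|p\|-\|p'\|)+\|p'\|\left\|\frac p{\|p\|}-\frac{p'}{\|p'\|}\right\|\le\|p\|.$$
The inequality $\|p-p'\|\le\|p\|$ also holds when $p'=0$.

Now order the children of a vertex $w$ by distance from $w$. Classify them by direction from $w$, putting those located at $w$ in any class. This gives at most $5^d$ increasing sequences in which each child $v$ and its predecessor $u$ satisfy $\ell(v,u)\le\ell(v,w)$. A partition into the fewest such sequences is a minimum path cover of an acyclic digraph, so it can be found by bipartite matching.

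Keep the first vertex of each sequence attached to $w$, and attach every other vertex to its predecessor. Do this simultaneously for all $w$. Every vertex still reaches its old parent, so the result is an arborescence. Each vertex keeps at most $5^d$ children and gains at most one former sibling. □

**Theorem 2** *Consider metric dependent instances in a normed space $\mathbb R^d$. Suppose that the root has unlimited capacity and that $h(u,v)\le\tau(\nu(v))$ for every edge $(u,v)$ with $v\ne r$. Then a feasible packing of size at least*
$$\left\lfloor\frac{\mathrm{OPT}}{6(5^d+2)\beta\gamma}\right\rfloor$$
*can be found in polynomial time.*

**Proof:** Ignoring head consumptions cannot decrease OPT. Theorem 1 therefore gives $N\ge\lfloor\mathrm{OPT}/(6\beta\gamma)\rfloor$ arborescences whose tail consumptions respect the capacities. Keep $N':=\lfloor N/(5^d+2)\rfloor$ of them, and apply Lemma 3 to each distinct arborescence kept.

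At a non-root vertex $v$, discarding the other arborescences saves at least $(N-N')\tau(\nu(v))$. Lemma 3 increases no tail consumption. The head consumption at $v$ is at most
$$N'(5^d+1)\tau(\nu(v))\le(N-N')\tau(\nu(v)).$$
Hence the packing is feasible. □

The first-order radio model satisfies the hypothesis on $h$, because $h\equiv\tau(0)$. Thus, for identical sensors and a fixed exponent $\alpha$, we obtain $\lfloor\mathrm{OPT}/C\rfloor$ rounds in the plane or in space, where $C$ is a constant. The bound does not depend on the number of sensors, their positions or the size of their batteries.

## 4 Hardness of Packing Arborescences

There are no head consumptions in this section. We first show that the dependence on $\beta$ in Theorem 1 is nearly best possible. The reduction encodes a formula by choices between two intervals, a device also used by Arkin et al. [1].

**Theorem 3** *Fix $0<\varepsilon<1$ and $C\ge1$. Unless P = NP, no polynomial-time algorithm finds a feasible packing of size at least $\lfloor\mathrm{OPT}/(C\beta^{1-\varepsilon})\rfloor$ for all metric dependent instances with $\tau(x)=x$. This holds even if $\beta$ is the ratio of the largest capacity to the smallest.*

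**Proof:** Satisfiability is NP-complete when every variable occurs twice positively and once negatively (cf. [16]). To obtain this form, replace the occurrences of each variable by new variables linked in a cycle of implications, and negate the new variables where necessary.

Take such a formula with $n$ variables and $m$ clauses. Let $k\ge(2C(3n+1))^{1/\varepsilon}$ be a polynomially bounded integer.

*An auxiliary network.* The network has *arcs* and *switches*. An arc carries up to $k$ messages. A switch has a source, a near target and a far target. It carries either up to $k$ messages to its near target or one message to its far target.

Let $L=2n+m$. Create nodes $c_0,\dots,c_L$, with root $c_L$, and arcs $c_j\to c_{j-1}$ for $1\le j<L$.

Each occurrence of a variable has a gadget with three indices $s<a\le f$. For the $i$th variable, set
$$(s,a)=\begin{cases}(2i-2,\,2i-1)&\text{for its first positive occurrence,}\\(2i-1,\,2i)&\text{for its second positive occurrence,}\\(2i-2,\,2i)&\text{for its negative occurrence.}\end{cases}$$
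For an occurrence in the $j$th clause, set $f=2n+j-1$.

The gadget has new nodes $p_1,\dots,p_k$, and we write $p_0=c_s$. Its arcs are
$$p_i\to p_{i-1}\ \ (1\le i\le k),\qquad p_k\to c_a,\qquad c_f\to p_k.$$
For $1\le i\le k$, it has a switch with source $p_{i-1}$, near target $p_i$ and far target $c_{f+1}$.

*The metric instance.* Put $B=k(k+1)$. Replace each node by a *spider*, consisting of a center and several legs. Each leg is a path of $B+1$ edges of length one. Every arc or switch has a private leg at its source and at each of its targets. All these vertices have capacity $k$. The center of the spider of $c_L$ is the root.

For each arc or switch, add a *port* of capacity $B$ to the source spider. Join it

- by an edge of length $0$ to the tip of its source leg;
- by an edge of length $k+1$ to the tip of its target leg, or its near target leg in the case of a switch;
- for a switch, by an edge of length $B$ to the tip of its far target leg.

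Let $\ell$ be the shortest-path metric of this undirected graph. The instance has polynomial size, and its capacity ratio is $k+1$.

Only ports can afford a message between different spiders. Since the legs are longer than $B$, a port can reach only its own spider and those of its targets. A port that sends a message to its far target spends its whole capacity, so it sends no other message out of its spider.

*If the formula is satisfiable, then $\mathrm{OPT}\ge k$.* In each gadget whose literal is true, set all switches to their far targets. In the other gadgets, set all switches to their near targets. We check the hypothesis of (A).

Let $S$ be a nonempty set of non-root nodes that is left by no connection of capacity $k$. Because of the backward arcs, $S$ contains exactly $c_0,\dots,c_{j-1}$ among the nodes $c_i$, for some $1\le j\le L$.

Suppose that $j\le2n$. Then some gadget with a false literal has $s<j\le a$. Its near connections and the arc $p_k\to c_a$ force $c_a\in S$, a contradiction.

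Hence $j>2n$, and some gadget with a true literal has $f=j-1$. Its arcs force $p_0,\dots,p_k\in S$, so its $k$ far connections leave $S$.

By (A), the network contains $k$ arborescences. Expand each one by directing every non-root spider toward the port that it uses, and the root spider toward $r$. Each vertex other than a port pays at most one per arborescence, and each port pays at most $B$ in total. The packing is feasible.

*If the formula is unsatisfiable, then $\mathrm{OPT}\le3n$.* Take any feasible packing. Call a gadget *active* if one of its switches sends a message to its far target. Call an index $j\in\{1,\dots,L\}$ *covered* if some inactive gadget has $s<j\le a$, or some active gadget has $j=f+1$.

Suppose that all indices are covered. Set a variable to false exactly when its negative gadget is active. In that case both its positive gadgets are inactive, since they must cover its two indices. Thus every active gadget has a true literal. Every clause has an active gadget, so the formula is satisfied, a contradiction.

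Fix an uncovered index $j$. Form a set $S$ from $c_0,\dots,c_{j-1}$ and the following nodes of each gadget with $s<j$.

- If the gadget is active and $f\ge j$, add $p_1,\dots,p_{i-1}$, where the $i$th switch is the first one that sends to its far target. No arc of the gadget leaves $S$, and its switches send exactly one message out of $S$.
- Otherwise, add $p_1,\dots,p_k$. If the gadget is inactive, then $a<j$, because $j$ is uncovered. If it is active, then $f<j$ and $f+1\ne j$, so $a\le f<f+1<j$. In both cases the gadget sends no message out of $S$.

Gadgets with $s\ge j$ send nothing out of $S$, and neither do the arcs between the nodes $c_i$. Hence at most $3n$ messages leave the spiders of $S$. Every arborescence needs one such message.

Finally,
$$\frac{k}{C(k+1)^{1-\varepsilon}}\ge\frac{k^\varepsilon}{2C}\ge3n+1.$$
An algorithm with the stated guarantee would therefore decide satisfiability. □

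The next reduction follows the layout of [9, Theorem 3]. Placing vertices at all the squares in a range provides the increasing gaps required there, using only small numbers.

**Theorem 4** *For every fixed positive integer $\alpha$, the problem is strongly NP-hard when the vertices lie in $\mathbb R^1$ and $\tau(x)=x^\alpha$.*

**Proof:** We reduce from bin-packing, which is strongly NP-complete [6]. Let there be $n$ items with positive integer sizes $s_i\le B$, and $c$ bins of capacity $B$. Put
$$M=2\alpha(n+1)^2(B+1),\qquad U=M^{2\alpha}.$$
Choose distinct positive integers $j_1,\dots,j_n$ such that
$$s_iU\le j_i^{2\alpha}\le\Bigl(s_i+\frac1{n+1}\Bigr)U.$$
This is possible because each $j_i$ ranges over an interval of length at least $M/(2\alpha(n+1)(B+1))=n+1$. Let $J=\max_i j_i$.

Place $c$ *bin vertices* at $0$, each with capacity $(B+1)U-1$. Place $u_j$ at $j^2$ for $1\le j\le J$, and place the root at $X=(J+1)^2+(B+1)U$.

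The cheapest messages from $u_j$ cost $\mu_j=(2j-1)^\alpha$. They go to $u_{j-1}$, or to a bin vertex if $j=1$; we call them *left moves*. Set
$$b(u_j)=\begin{cases}(X-j^2)^\alpha+(n-1)\mu_j&\text{if }j\in\{j_1,\dots,j_n\},\\ n\mu_j&\text{otherwise.}\end{cases}$$
All numbers are polynomially bounded.

Suppose that $n$ arborescences can be packed. Only the vertices $u_{j_i}$ can send to the root, and each can do so only once. Hence each $u_{j_i}$ is the unique child of the root in exactly one arborescence $A_i$. All other messages from the vertices $u_j$ are left moves.

In $A_i$, the path from a bin vertex to the root must contain a message from a bin vertex to some $u_j$ with $j\ge j_i$. This message costs at least $s_iU$. Assign item $i$ to the bin that sends it. Each bin then receives total size at most $B$.

Conversely, take a feasible bin-packing. In the $i$th arborescence, let $u_{j_i}$ send to the root, and let the bin containing item $i$ send to $u_{j_i}$. The other bin vertices send to that bin at no cost, and all other vertices make left moves. Each bin vertex consumes at most $BU+nU/(n+1)\le(B+1)U-1$, and the other capacities are met exactly. □

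Finally, the case $\beta=1$ of Theorem 1 is itself hard to solve exactly.

**Theorem 5** *The metric dependent problem is strongly NP-hard when all capacities are equal and $\tau(x)=x^2$.*

**Proof:** We reduce from 3-partition, which is strongly NP-complete [6]. We are given $n=3c$ integers $s_i$ with $B/4<s_i<B/2$ and sum $cB$. For each $i$, choose a multiple $\ell_i$ of $1/(12(B+1))$ such that
$$\frac{s_i}{B+1/2}\le\ell_i^2\le\frac{s_i+1/6}{B+1/2}.$$
Then $1/2<\ell_i<1$. Put $\eta=1/n$.

Place $c$ bin vertices at one point. For each $i$, place a group $T_i$ of $n$ vertices at another point, joined to the bins by an edge of length $\ell_i$. Add a vertex $u_i$, joined to $T_i$ by an edge of length $\eta$ and to the root by an edge of length $1-\eta/2$. Use the shortest-path metric, and give every vertex capacity one.

Only the vertices $u_i$ can send to the root, and each can do so only once. In a feasible packing of size $n$, each $u_i$ is therefore the unique child of the root in one arborescence. That arborescence contains a message entering $T_i\cup\{u_i\}$. It comes from a bin vertex, since all other vertices outside this set that can send are at distance greater than one from it. The message costs at least $\ell_i^2$. Assigning item $i$ to its sender gives each bin total size at most $B$, and hence a 3-partition.

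Conversely, given a 3-partition, construct the $i$th arborescence as follows.

- The bin containing item $i$ sends to $T_i$, and the other bins send to that bin.
- In each group $T_j$, all other vertices send to its $i$th vertex. That vertex sends to $u_i$ if $j=i$, and to a bin otherwise.
- The vertex $u_i$ sends to the root, and every other $u_j$ sends to $T_j$.

Each bin consumes at most $(B+3/6)/(B+1/2)=1$. Each vertex of a group pays for just one message, of length less than one. Each $u_j$ consumes $(1-\eta/2)^2+(n-1)\eta^2\le1$. The packing is feasible. □

We have not optimized the constants in Theorems 1 and 2. It remains open whether the problem without head consumptions has a polynomial-time approximation scheme when capacities are equal and the path-loss exponent is fixed.
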